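# OVERLAP-DEPENDENT RATES FOR COMPLIER DISTRIBUTIONS IN INSTRUMENTAL VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

With a binary instrument, the outcome distribution of the compliers is usually estimated by subtracting one empirical distribution from another. The result need not be a distribution, and its error is typically of order $(n\phi^2)^{-1/2}$ when compliers form a small fraction $\phi$ of the $n$ subjects. The maximum binomial likelihood (MBL) estimator repairs the first defect. We ask whether the constraint it imposes can also repair the second. For continuous outcomes, instrument arms of comparable size and at most one half always-takers, we determine up to constants, at every population and sample size, the smallest width of a valid confidence band for the untreated complier distribution. It depends on the overlap between compliers and never-takers, and can be as small as $(n\phi)^{-1/2}$. A single rank-based procedure attains this width within a factor of order $\sqrt{k\log n}$ when the probability of being a complier, given the outcome, has upper level sets made of at most $k$ intervals. This factor is necessary for $k\le n^{1/4}$. The MBL estimator misses the gain: with no always-takers, $\phi\to0$ and $n\phi\to\infty$, it improves on the usual rate by at most a logarithm. In a normal selection model it can be inconsistent while the new band shrinks at a polynomial rate.

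*MSC 2010 subject classifications:* Primary 62G05, 62G15; secondary 62G20.

*Keywords and phrases:* Binomial likelihood, causal inference, confidence bands, local minimax rates, weak instruments.

**1. Introduction.** Many encouragement designs change the treatment of only a few subjects. The instrumental variable (IV) method identifies the effect of the treatment on these subjects, the compliers (Angrist, Imbens and Rubin, 1996), but it does not say who they are. Their untreated outcomes are mixed with those of the never-takers, and removing the never-takers adds noise. If the proportion of compliers is $\phi$, a study contains about $n\phi$ of them, yet the usual estimators behave as if it contained only $n\phi^2$.

The plug-in estimator of the complier cumulative distribution function (CDF) (Abadie, 2002) ignores the fact that a distribution has nonnegative mass. Imbens and Rubin (1997) observed that this fact is informative, and Cheng, Small, Tan and Ten Have (2009) used it to estimate the complier average effect. Lee, Bhattacharya, Qin and Small (2016) imposed it by maximizing a product of binomial likelihoods. Their MBL estimator is asymptotically equivalent to the plug-in estimator at a fixed regular population, but is much more accurate in their simulations with a weak instrument.

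This suggests a question. *When compliers are few, how much can be gained from knowing that their distribution is a distribution, and does the binomial likelihood collect that gain?*

1.1. *Summary of results.* Suppose that the compliers have outcomes in a region where never-takers are scarce. They can then be counted there with little noise. If that count matches the total given by the first stage, nonnegativity leaves no complier mass for the rest of the line, and the noisy data there can be discarded. We show that this argument gives the best possible rate. Throughout, outcomes are continuous, the two instrument arms have comparable sizes, and the target is the untreated complier CDF $F$.

(1) At every population with at most one half always-takers, we find the smallest width of a band that is valid over the whole model, up to constants (Theorems 3.1 and 3.2). We do the same for the local minimax estimation error. The two rates can differ, because a band also needs an accurate first stage.

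(2) We construct an estimator and a band that need no knowledge of the population (Theorem 4.1). When the upper level sets of the complier probability consist of at most $k$ intervals, they attain these rates within a factor of order $\sqrt{k\log n}$. For $k\le n^{1/4}$, no procedure has a smaller worst-case factor (Theorem 4.2).

(3) With no always-takers, $\phi\to0$ and $n\phi\to\infty$, the MBL estimator with fixed trimming never improves on the plug-in rate. Without trimming it gains at most a factor $\log(1/\phi)$ (Theorem 5.1).

(4) In a normal selection model with correlation $\varrho$ and $\phi=n^{-\beta}$, our band shrinks polynomially whenever $\beta<1/(2-\varrho^2)$. The plug-in and MBL estimators are inconsistent in the uniform norm whenever $\beta>1/2$ (Proposition 6.1).

Earlier analyses of monotone corrections, including Chernozhukov, Fernández-Val and Galichon (2010) and Westling, van der Laan and Carone (2020), show that the correction does no harm and is first-order negligible for a strictly increasing target. Dette, Kroll and Volgushev (2026) study rearrangement when the target is flat. Coussens and Spiess (2021) gain precision by locating compliers with covariates. We use no covariates, and to our knowledge the rates above are new.

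Several of our tools are borrowed. Two-point benchmarks come from Donoho and Liu (1991) and Cai, Low and Xia (2013). Lower confidence bounds for the mass of a mixture component appear in Meinshausen and Rice (2006) and Cai, Jin and Low (2007). Calibrating intervals according to their scale follows Dümbgen and Spokoiny (2001).

1.2. *Organization.* Section 2 sets up the model. Section 3 gives the attainable rates and Section 4 the adaptive procedure. Section 5 treats the MBL estimator, Section 6 the normal selection model, and Section 7 concludes. Proofs are in the appendices.

**2. Framework and review.**

2.1. *Notation and assumptions.* Each subject has a binary instrument $Z$, a binary treatment $D$ and a real outcome $Y$. We condition on the instruments, and write $n_u$ for the size of arm $Z=u$.

ASSUMPTION 1. Subjects are sampled independently. The instrument is randomized, the exclusion restriction holds, and there are no defiers. For a fixed $\pi>0$, we have $n_0\wedge n_1\ge\pi n$.

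A population $P$ consists of the proportions $\phi,\phi_{nt},\phi_{at}$ of compliers, never-takers and always-takers, and the outcome CDFs $F=F_{co}^{(0)},F_{co}^{(1)},F_{nt},F_{at}$. Let $\mathcal P$ be the set of populations with $\phi>0$ and continuous CDFs. Identifying CDFs with measures, put

$$C=\phi F,\qquad N=\phi_{nt}F_{nt},\qquad M=C+N,\qquad q=\phi+\phi_{at}.$$

Thus $M(A)=\mathbb P(Y\in A,D=0\mid Z=0)$ and $N(A)=\mathbb P(Y\in A,D=0\mid Z=1)$, while $q=\mathbb P(D=1\mid Z=1)$. Let $t_0$ be a median of $M/M(\mathbb R)$. The density $\rho=dC/dM\in[0,1]$ is the probability that an untreated subject in arm 0 is a complier, given the outcome.

Fix $\alpha\in(0,1/5]$. A band $[l(t),u(t)]$ is *honest* if, under every $P\in\mathcal P$, it contains $F(t)$ for all $t$ with probability at least $1-\alpha$. The letter $K$ denotes constants that depend only on $\alpha$ and $\pi$ and may change from line to line.

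2.2. *Review of the existing methods.* Let $\overline M,\overline N,\breve q,\breve\phi_{nt},\breve\phi_{at}$ be the sample versions of the quantities above. The plug-in estimators are

$$\breve C=\overline M-\overline N,\qquad \breve\phi=\breve C(\mathbb R),\qquad \breve F=\breve C/\breve\phi .$$

Let $n_{uv}$, $F_{uv}$ and $\overline F_{uv}$ be the size, CDF and empirical CDF of the group $\{Z=u,D=v\}$. Put $J(a,p)=a\log p+(1-a)\log(1-p)$. The MBL estimator of Lee et al. (2016) maximizes

$$\sum_{b\in I_\kappa}\Big\{n_0J(\breve\phi_{at},\chi_{at})+n_1J(\breve\phi_{nt},\chi_{nt})+\sum_{u,v}n_{uv}J\big(\overline F_{uv}(Y_{(b)}),\theta_{uv}(Y_{(b)})\big)\Big\}\tag{2.1}$$

over class proportions $\chi$ and class CDFs $\theta$. Here the $Y_{(b)}$ are the pooled order statistics, and $I_\kappa=\{b\ge1:\lceil n\kappa\rceil\le b\le\lceil n(1-\kappa)\rceil\}$. The $\theta_{uv}$ are the implied group CDFs. In particular,

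$$\theta_{10}=\theta_{nt},\qquad \theta_{00}=\lambda\theta_{co}^{(0)}+(1-\lambda)\theta_{nt},\qquad \lambda=\chi_{co}/(\chi_{co}+\chi_{nt}).$$

We write $\hat F$ and $\hat\lambda$ for the values of $\theta^{(0)}_{co}$ and $\lambda$ at any maximizer, with $\hat F$ a right-continuous step function. Lee et al. take $\kappa>0$ fixed. We also allow $\kappa=0$.

**3. The attainable rates.** For a Borel set $S$, define

$$\varepsilon_n(P,S)=F(S^c)+\sqrt{\frac{M(S)}{n\phi^2}} .$$

The first term is the fraction of compliers missed by looking only in $S$. The second is the relative noise in counting those inside $S$. With $\mu=n\phi^2/q$, put

$$\varepsilon_n(P)=\inf_S\varepsilon_n(P,S),\qquad \omega_n(P)=1\wedge\{\varepsilon_n(P)+\mu^{-1/2}\}.\tag{3.1}$$

When $q\le1/2$, $\mu$ has the order of $\phi^2/\operatorname{Var}(\breve\phi)$, the usual measure of instrument strength.

THEOREM 3.1. *Let $P\in\mathcal P$ have $\phi_{at}\le1/2$.*

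(a) *There are $Q^+,Q^-\in\mathcal P$ that differ from $P$ only in $F$, have data laws within total variation distance $1/20$ of that of $P$, and satisfy $\varepsilon_n(Q^\pm,S)\le2\varepsilon_n(P,S)$ for all $S$, such that every estimator $T$ obeys*
$$\max_\pm\ \mathbb P_{Q^\pm}\big(|T-F_{Q^\pm}(t_0)|\ge\varepsilon_n(P)/160\big)\ge2/5 .$$

(b) *Every honest band obeys $\mathbb P_P\big(u(t_0)-l(t_0)\ge\omega_n(P)/160\big)\ge1/2$.*

THEOREM 3.2. *For every Borel set $S$ there are a CDF-valued estimator $F^S$ and an honest band such that, under every $P\in\mathcal P$, with probability at least $1-\alpha$,*
$$\|F^S-F\|_\infty\le K\varepsilon_n(P,S),\qquad \|u-l\|_\infty\le1\wedge K\{\varepsilon_n(P,S)+\mu^{-1/2}\}.$$

The proofs are in Appendices A and B. When $\phi_{at}\le1/2$, the narrowest honest band at $P$ therefore has width of order $\omega_n(P)$. Likewise, $\varepsilon_n(P)$ is the order of the minimax error over the populations $Q$ with $\varepsilon_n(Q,\cdot)\le2\varepsilon_n(P,\cdot)$. A poor choice of $S$ makes the band wide but does not affect its coverage.

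Since $M(S)\ge\phi F(S)$ and $x\mapsto1-x+\sqrt{x/(n\phi)}$ is concave, we have

$$1\wedge(n\phi)^{-1/2}\ \le\ \varepsilon_n(P)\ \le\ 1\wedge(n\phi^2)^{-1/2}.\tag{3.2}$$

The left bound is attained when $F$ and $F_{nt}$ are mutually singular. The right bound is attained when $F=F_{nt}$ and $\phi_{at}=0$.

In the *single consent design*, where $\phi_{at}=0$, we have $\mu=n\phi$, so (3.2) gives $\varepsilon_n\le\omega_n\le2\varepsilon_n$. If instead $\phi_{at}\le1/2$ is bounded away from zero, then $\omega_n$ has order $1\wedge(n\phi^2)^{-1/2}$ whatever the overlap. In that case estimators can gain in rate, but honest bands cannot.

REMARK 3.1. The gain for bands is entirely due to nonnegativity. If $C$ could be a signed measure, then mass of order $n^{-1/2}$ could be moved across $t_0$, in proportion to $M$, without being reliably detected. This would change $F(t_0)$ by order $(n\phi^2)^{-1/2}$ at every population covered by Theorem 3.1.

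**4. An adaptive procedure.** We now let the data choose $S$.

4.1. *Construction.* Define
$$g(p)=\sqrt{p\log(e/p)},\qquad \psi(p)=\frac{g(p)}{\sqrt n}+\frac{\log(en)}n .$$
The function $g$ is increasing and concave on $[0,1]$, with $g(0)=0$. Let $\overline U_m$ be the empirical measure of $m$ independent uniform variables. Let $\tau$ be the smallest number such that, for $m=n_0$ and for $m=n_1$,

$$\mathbb P\Big(\big|\overline U_m(I)-|I|\big|\le\tau\psi(\overline U_m(I))\text{ for all intervals }I\subset[0,1]\Big)\ge1-\alpha/4 .\tag{4.1}$$

We bound the complier mass of an interval $I$, and then of a half-line $A$, from below by

$$\Gamma(I)=\breve C(I)-\tau\psi(\overline M(I))-\tau\psi(\overline N(I)),\qquad L(A)=\max\sum_j\Gamma(I_j).$$

The maximum is over finite, possibly empty, families of disjoint intervals in $A$. With $\Delta=2\{\alpha(n_0\wedge n_1)\}^{-1/2}$, we bound the total complier mass from above by

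$$\overline\phi=\big(\breve q^{1/2}+\Delta\big)^2-\big(\breve\phi_{at}^{1/2}-\Delta\big)_+^2 .$$

DEFINITION 4.1. The estimator and the band are

$$F^\star(t)=\frac{L(-\infty,t]}{L(\mathbb R)},\qquad l(t)=\frac{L(-\infty,t]}{\overline\phi},\qquad u(t)=1-\frac{L(t,\infty)}{\overline\phi}.\tag{4.2}$$

If $L(\mathbb R)=0$, let $F^\star$ be the pooled empirical CDF. If $\overline\phi\le0$, let the band be $[0,1]$.

The procedure uses the outcomes only through their ranks, and $\alpha$ is its only input. Given $\tau$, it takes $O(n^2)$ operations. Indeed, if $y_1<y_2<\cdots$ are the untreated outcomes, then $L_j=L(-\infty,y_j]$ satisfies $L_0=0$ and
$$L_j=L_{j-1}\vee\max_{i\le j}\{L_{i-1}+\Gamma([y_i,y_j])\}.$$
Upper half-lines are handled in the same way.

4.2. *Theoretical results.* Taking the infimum over finite families of disjoint intervals, define

$$\overline\varepsilon_n(P)=\inf\Big\{1-\sum_jF(I_j)+\frac1{\phi\sqrt n}\sum_jg(M(I_j))\Big\}.\tag{4.3}$$

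Let $\mathcal P_k$ consist of the populations for which, for some version of $\rho$, each set $\{\rho>\theta\}$ with $\theta>0$ is a union of at most $k$ intervals. A monotone or unimodal $\rho$ gives $k=1$.

THEOREM 4.1. *The band (4.2) is honest, and $F^\star$ is a CDF. Under every $P\in\mathcal P$, with probability at least $1-\alpha$,*
$$\|F^\star-F\|_\infty\le K\overline\varepsilon_n(P),\qquad \|u-l\|_\infty\le1\wedge K\{\overline\varepsilon_n(P)+\mu^{-1/2}\}.$$
*Moreover, $\overline\varepsilon_n(P)\le(n\phi^2)^{-1/2}$ for all $P$, and $\overline\varepsilon_n(P)\le2\sqrt{k\log(en)}\,\varepsilon_n(P)$ for $P\in\mathcal P_k$.*

The next theorem shows that this factor is the price of not knowing where the compliers are.

THEOREM 4.2. *For all large $n$ and all $1\le k\le n^{1/4}$, there is a finite set of single consent populations in $\mathcal P_k$, each with $\omega_n\le10(k\log n)^{-1/2}$, with the following properties. Every estimator of $F(1/2)$ errs by at least $1/2$ with probability at least $2/5$ at one of them. Every honest band contains $[0,1]$ at $t=1/2$ with probability at least $1/2$ at one of them.*

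The results carry over to average effects. For a nondecreasing utility $w:\mathbb R\to[0,1]$, let $\vartheta_w=\int w\,dF_{co}^{(1)}-\int w\,dF$. For outcomes in $[0,1]$, this includes the complier average causal effect. Let $d_w$ be the difference between the averages of $w$ under $M$ above and below $t_0$.

COROLLARY 4.3. *There is an honest interval for $\vartheta_w$ whose length is at most $K\{\overline\varepsilon_n(P)+\mu^{-1/2}\}$ with probability at least $1-\alpha$, under every $P\in\mathcal P$. If $\phi_{at}\le1/2$, every honest interval has length at least $d_w\omega_n(P)/160$ with $P$-probability at least $1/2$.*

These results are proved in Appendices B and C.

REMARK 4.1. Let $\phi\asymp n^{-1/2}$, with $\phi_{at}\in(0,1/2]$ fixed, so that the instrument is weak in the sense of Staiger and Stock (1997). Suppose that $F$ is carried by a fixed number of intervals that contain no never-taker mass. Then $F^\star$ has error $O(n^{-1/4}\sqrt{\log n})$ with probability at least $1-\alpha$, although no honest band shrinks. A related phenomenon is known in white noise, where Lev, Peled and Peres (2015) recover measures carried by sets of Hausdorff dimension below $1/2$.

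**5. The binomial likelihood with few compliers.** The MBL estimator imposes the same constraint as (4.2), but does not attain the same rates.

THEOREM 5.1. *Consider any sequence of single consent populations with $\phi\to0$ and $n\phi\to\infty$, and any $\kappa=\kappa_n\in[0,1/4]$. Put $\Lambda=\log\{e/(\kappa+\phi)\}$. Then*

$$\liminf_{n\to\infty}\ \mathbb P\Big(|\hat F(t_0)-F(t_0)|\ge\frac14\wedge\frac1{\Lambda\phi\sqrt n}\Big)>0 .$$

For fixed $\kappa>0$, the factor $\Lambda$ is bounded. To compare with the plug-in estimator, note that in the single consent design

$$\breve\phi(\breve F-F)=(\overline F_{00}-F_{00})-(1-\breve\phi)(\overline F_{10}-F_{nt})+(\breve\phi-\phi)(F_{nt}-F).\tag{5.1}$$

Under the conditions of the theorem, the central limit theorem shows that the plug-in error at $t_0$ has exact order $(\phi\sqrt n)^{-1}$.

The obstacle is that (2.1) adds over thresholds. Precise thresholds in a tail must outweigh the noisy ones in the center, but their total weight is only of order $\int_{\kappa+\phi}^1dv/v$ times as large. The procedure of Section 4 takes a maximum instead, so one precise interval suffices. The proof is in Appendix D.

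**6. A normal selection model.** Let the untreated outcome $Y(0)$ and a latent variable $V$ be standard bivariate normal, with fixed correlation $\varrho\in(0,1)$. A subject is a complier if $V>z$ and a never-taker otherwise, where $\mathbb P(V>z)=\phi=n^{-\beta}$ and $0<\beta<1$. Define

$$\gamma=\max_{x\in\mathbb R}\ \min\Big\{\frac{\beta(\varrho-x)_+^2}{1-\varrho^2},\ \frac12-\beta+\frac{\beta x_+^2}2\Big\}.\tag{6.1}$$

PROPOSITION 6.1. (a) *These populations lie in $\mathcal P_1$, and $\varepsilon_n$, $\omega_n$ and $\overline\varepsilon_n$ all equal $n^{-\gamma+o(1)}$. We have $\gamma>1/2-\beta$ if and only if $\beta>(1-\varrho^2)/2$. We have $\gamma>0$ if and only if $\beta<1/(2-\varrho^2)$.*

(b) *Let $\kappa\in[0,1/4]$. If $\beta>1/2$, neither $\breve F$ nor $\hat F$ is consistent in the uniform norm. If also $\beta<(2-\varrho^2)/(4-3\varrho^2)$, then $\int(\breve F-F)^2dF\to0$ in probability, whereas $\int(\hat F-F)^2dF\ge1/192$ with probability bounded away from zero.*

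Any positive correlation therefore permits shrinking honest bands in part of the range where $n\phi^2\to0$. The loss in (b) is the one used in the simulations of Lee et al. (2016). Under that loss, the binomial likelihood can turn a consistent estimator into an inconsistent one. The proof is in Appendix E.

**7. Summary.** In the single consent design, nonnegativity of the complier distribution can raise the effective sample size from $n\phi^2$ to as much as $n\phi$, and (3.1) gives the amount at each population. The binomial likelihood collects at most a logarithm of the gain in rate. Lower bounds on intervals collect all but a necessary factor $\sqrt{k\log n}$ on $\mathcal P_k$. The gain requires compliers to concentrate where never-takers are scarce. Our results concern rates: we have not optimized the constants or studied the procedure numerically.

## APPENDIX A: PROOF OF THEOREM 3.1

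We first show that $\phi\varepsilon_n(P)$ measures how much complier mass can be removed without detection.

LEMMA A.1. *For every $P\in\mathcal P$ there is $\theta\in(0,1]$ such that $\int(\rho\wedge\theta)^2dM\le1/n$ and $r=\int(\rho\wedge\theta)\,dM$ satisfies*
$$\tfrac12\varepsilon_n(P,\{\rho>\theta\})\le r/\phi\le\varepsilon_n(P).$$

PROOF. If $\int\rho^2dM\le1/n$, take $\theta=1$. Then $r=\phi$ and $\varepsilon_n(P,\emptyset)=1$, so the left inequality holds.

Otherwise choose $\theta$ with $\int(\rho\wedge\theta)^2dM=1/n$, and let $S=\{\rho>\theta\}$. Then $r=C(S^c)+\theta M(S)$ and $1/n\le\theta r$. Hence $M(S)/n\le r\theta M(S)\le r^2$. Together with $C(S^c)\le r$, this gives the left inequality.

In both cases, the Cauchy–Schwarz inequality gives $r\le C(S^c)+\sqrt{M(S)/n}$ for every Borel $S$. This is the right inequality. □

Let $G^+$ and $G^-$ be the probability measures obtained by normalizing $M$ on $(-\infty,t_0]$ and on $(t_0,\infty)$. Since $M(\mathbb R)\ge1/2$, we have $G^\pm\le4M$. Put $c=1/40$.

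Suppose that in each arm the law of one observation under $Q$ has $\chi^2$ divergence at most $10c^2/n$ from its law under $P$. The total variation distance between the data laws is then at most $\frac12(e^{10c^2}-1)^{1/2}\le1/20$. We construct two pairs with this property.

*Moving compliers.* Let $\delta$ have density $\rho\wedge\theta$ with respect to $M$, so that $\delta\le C$. Obtain $Q^\pm$ by replacing $C$ with
$$C^\pm=C-c\delta+crG^\pm .$$
This is a nonnegative atomless measure of mass $\phi$. Arm 1 is unchanged. As $r^2\le1/n$, the divergence in arm 0 is at most $2c^2(1/n+4r^2)\le10c^2/n$. By Lemma A.1,
$$F_{Q^+}-F_{Q^-}=\eta(G^+-G^-),\qquad \eta=cr/\phi\ge\varepsilon_n(P)/80 .$$
Also $F_{Q^\pm}(S^c)\le F(S^c)+c\varepsilon_n(P)$ and $M_{Q^\pm}\le(1+4c)M$. Hence $\varepsilon_n(Q^\pm,S)\le2\varepsilon_n(P,S)$.

The two events $\{|T-F_{Q^\pm}(t_0)|<\eta/2\}$ are disjoint, and the two data laws are within distance $1/10$. So one of these events has probability at most $11/20$ under its own law. This proves (a).

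*Adding compliers.* Let $s=c\sqrt{q/n}$. Now obtain $Q^\pm$ by mixing $P$, with weight $1-s$, and a population of compliers, with weight $s$. The new compliers have untreated law $G^\pm$ and treated law $F_{11}$. The divergences in arms 0 and 1 are at most $4s^2$ and $s^2/q$, both at most $4c^2/n$. Again $F_{Q^+}-F_{Q^-}=\eta(G^+-G^-)$, now with
$$\eta=\frac{s}{(1-s)\phi+s}\ge\frac{1\wedge\mu^{-1/2}}{80}.$$

For one of the two pairs, $\eta\ge\omega_n(P)/160$. Under $P$, an honest band contains both $F_{Q^+}(t_0)$ and $F_{Q^-}(t_0)$ with probability at least $1-2\alpha-2/20\ge1/2$. This proves (b). □

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

**B.1. From lower bounds to bands.** By Chebyshev's inequality, a sample proportion $\breve p$ from either arm satisfies $|\breve p-p|\le\Delta\sqrt p$ with probability at least $1-\alpha/4$. This implies $|\breve p^{1/2}-p^{1/2}|\le\Delta$. Applying it to $q$ and $\phi_{at}$ gives, with probability at least $1-\alpha/2$,

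$$\phi\le\overline\phi\le\phi+8\Delta\sqrt q+4\Delta^2 .\tag{B.1}$$

Below, a half-line is a set $(-\infty,t]$, $(t,\infty)$ or $\mathbb R$.

LEMMA B.1. *Suppose that (B.1) holds and that a nonnegative set function $L$ satisfies $C(A)-\phi\eta\le L(A)\le C(A)$ for all half-lines $A$. Then the functions in (4.2) satisfy*
$$l\le F\le u,\qquad \|F^\star-F\|_\infty\le\eta,\qquad \|u-l\|_\infty\le1\wedge(2\eta+K\mu^{-1/2}).$$

PROOF. Coverage follows from $L\le C$ and $\overline\phi\ge\phi$. For the estimator we may assume $\eta<1$. Since $(1-\eta)\phi\le L(\mathbb R)\le\phi$, we have $F^\star\ge F-\eta$ and $(1-\eta)F^\star\le F$. As $F^\star\le1$ in our applications, where $L$ is monotone, the second claim follows.

Finally, $u-l\le1$, and
$$u-l\le1-(1-2\eta)\phi/\overline\phi\le2\eta+(1-\phi/\overline\phi).$$
By (B.1) and $1/(n\phi)\le1/\mu$, the last bracket is at most $1\wedge K(\mu^{-1/2}+\mu^{-1})$. This is at most $K\mu^{-1/2}$. □

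**B.2. Proof of Theorem 3.2.** Condition on the number of untreated outcomes of arm 0 in $S$, and apply the Dvoretzky–Kiefer–Wolfowitz inequality to those outcomes. Adding the fluctuation of that binomial number gives
$$\mathbb E\sup_A|\overline M(S\cap A)-M(S\cap A)|\le K\sqrt{M(S)/n},$$
where $A$ ranges over half-lines. The same bound holds for $\overline N$, since $N\le M$. By Markov's inequality there is $\Delta_1=K/\sqrt n$ such that, with probability at least $1-\alpha/2$, both suprema are at most $\Delta_1\sqrt{M(S)}$. On this event, $|\overline M(S)^{1/2}-M(S)^{1/2}|\le\Delta_1$.

For $A=(-\infty,t]$ or $A=\mathbb R$, define
$$L(A)=\sup_{A'}\Big[\breve C(S\cap A')-2\Delta_1\big(\overline M(S)^{1/2}+\Delta_1\big)\Big]_+,$$
where $A'$ ranges over the lower half-lines in $A$. For $A=(t,\infty)$, use upper half-lines. On the event above, $L(A)\le C(A)$ and
$$C(A)-L(A)\le C(S^c)+\min\{M(S),\,4\Delta_1\sqrt{M(S)}+4\Delta_1^2\}\le C(S^c)+8\Delta_1\sqrt{M(S)}.$$
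Use this $L$ in (4.2) and apply Lemma B.1. □

**B.3. Proof of Theorem 4.1.** Put $h=\log(en)/n$. The following bounds are of a standard kind, and we include the proof for completeness.

LEMMA B.2. *Let $B\ge1$ and $p,p'\in[0,1]$.*

(a) *If $|p'-p|\le B\psi(p)$, then $\psi(p')/\psi(p)$ lies between two positive constants depending only on $B$.*

(b) *$p\wedge B\psi(p)\le KBg(p)/\sqrt n$.*

(c) *$\tau\le K$.*

PROOF. (a) For $p\ge h$ we have $\psi(p)\le\sqrt{ph}+h$. If $p\ge16B^2h$, this gives $|p'-p|\le p/2$, and the claim follows from concavity. Otherwise $p$ and $p'$ are at most a constant times $h$, so $\psi(p)$ and $\psi(p')$ both have order $h$.

(b) It suffices to bound $p\wedge h$. If $p\le n^{-1/2}$, then $p\wedge h\le\sqrt{ph}\le\sqrt2g(p)/\sqrt n$. Otherwise $h\le Kn^{-3/4}\le Kg(p)/\sqrt n$.

(c) Let $j_*$ be the largest integer with $2^{-j_*}\ge h$. For $0\le j\le j_*$, put $x_j=2j+\log(16/\alpha)$. By Bernstein's inequality, a dyadic interval $I$ of length $2^{-j}$ satisfies
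$$|\overline U_m(I)-2^{-j}|\le\sqrt{2^{1-j}x_j/m}+x_j/m\le K\sqrt{(j+1)2^{-j}/n},$$
except with probability $2e^{-x_j}$. The last inequality uses $(j+1)/n\le2h\le2^{1-j}$. Summed over all these intervals, the exceptional probabilities are at most $\alpha/4$.

An interval of length $p$ with endpoints in $2^{-j_*}\mathbb Z$ is a disjoint union of dyadic intervals, at most two of each length. Summing the bounds shows that its deviation is at most $Kg(p)/\sqrt n$. Any interval $I$ lies between two such intervals, the inner one possibly empty, whose lengths are within $4h$ of $|I|$. Hence $|\overline U_m(I)-|I||\le K\psi(|I|)$ for all $I$. By (a), $\psi(|I|)$ may be replaced by $\psi(\overline U_m(I))$. □

In each arm, order the observations by $(D,Y)$ and apply the probability integral transform. By (4.1), with probability at least $1-\alpha/2$, every interval $I\subset\mathbb R$ satisfies
$$|\overline M(I)-M(I)|\le\tau\psi(\overline M(I)),\qquad |\overline N(I)-N(I)|\le\tau\psi(\overline N(I)).$$
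On this event, Lemma B.2(a),(c) and $N\le M$ give
$$C(I)-K\psi(M(I))\le\Gamma(I)\le C(I).$$
Since $C$ is a nonnegative measure, it follows that $L(A)\le C(A)$ for every half-line $A$.

Now take disjoint intervals $I_j$ with union $S$. In the definition of $L(A)$, use those intervals $I_j\cap A$ on which $\Gamma$ is positive. By Lemma B.2(b),
$$C(A)-L(A)\le C(S^c)+\sum_j\{M(I_j)\wedge K\psi(M(I_j))\}\le C(S^c)+\frac K{\sqrt n}\sum_jg(M(I_j)).$$
So Lemma B.1 applies with $\eta=K\overline\varepsilon_n(P)$. The recursion in Section 4.1 shows that $F^\star$ is a CDF.

The single interval $\mathbb R$ gives $\overline\varepsilon_n\le(\phi\sqrt n)^{-1}$. If $P\in\mathcal P_k$, Lemma A.1 gives a union $S$ of at most $k$ disjoint intervals with $\varepsilon_n(P,S)\le2\varepsilon_n(P)$. Discard those with $M(I_j)<1/n$. Each discarded interval has $C(I_j)\le\sqrt{M(I_j)/n}$, and each remaining one has $g(M(I_j))\le\sqrt{M(I_j)\log(en)}$. The Cauchy–Schwarz inequality now gives $\overline\varepsilon_n(P)\le\sqrt{k\log(en)}\,\varepsilon_n(P,S)$. □

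**B.4. Proof of Corollary 4.3.** Apply the construction of Section B.2 to the treated outcomes, with the two arms exchanged, $S=\mathbb R$, and the same $\overline\phi$. The mass $M(S)$ is replaced by $q$. This gives an honest band for $F_{co}^{(1)}$ of width at most $K\mu^{-1/2}$.

Use this band and (4.2), each at level $\alpha/2$, and report the smallest interval containing $\vartheta_w$ for all CDFs in the two bands. The length bound follows from $|\int w\,d(G-G')|\le\|G-G'\|_\infty$ for CDFs $G,G'$.

For the lower bound, note that within each pair of Appendix A the two populations share $F_{co}^{(1)}$. Their values of $\vartheta_w$ therefore differ by $\eta d_w$, and the proof of Theorem 3.1(b) applies. □

## APPENDIX C: PROOF OF THEOREM 4.2

We use the usual second moment method. Let $R=\lceil\sqrt n\rceil$ and $\phi^2=k\log R/(8nR)$, so that $\phi\le1/R$ for large $n$. Take $\phi_{at}=0$, and let $F_{nt}$ be uniform on $[0,1]$.

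Divide $[0,1/2]$ into $k$ groups of $R$ equal cells. Choose one cell from each group, independently and uniformly, and let $F$ be uniform on their union $S$. This defines a prior on $\mathcal P_k$ under which $F(1/2)=1$. The same construction on $[1/2,1]$ gives a prior under which $F(1/2)=0$. All these populations have $M(S)\le2/R$ and $q\le1/R$. Hence
$$\omega_n\le(1+\sqrt2)(Rn\phi^2)^{-1/2}\le10(k\log n)^{-1/2}.$$

Compare either mixture of data laws with the law obtained when $F$ is uniform on $[0,1]$. Arm 1 is unaffected, and in arm 0 the density is $1+\phi(f-1)$, where $f$ is the density of $F$. Two independent draws from the prior satisfy $\int ff'=2RW/k$, with $W\sim\mathrm{Bin}(k,1/R)$. Therefore

$$1+\chi^2=\mathbb E\Big\{1+\phi^2\Big(\int ff'-1\Big)\Big\}^{n_0}\le\mathbb E\,R^{W/4}\le\exp(kR^{-3/4})\le\exp(n^{-1/8}).$$

For large $n$, the two mixtures are thus within total variation distance $1/10$ of each other. Under one of them, a given estimator errs by at least $1/2$ with probability at least $9/20$. Under either, an honest band contains both 0 and 1 at $t=1/2$ with probability at least $1-2\alpha-1/10\ge1/2$. Each bound then holds at some population in the support of the prior. □

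## APPENDIX D: PROOF OF THEOREM 5.1

**D.1. The fitted proportion.**

LEMMA D.1. *Under the conditions of Theorem 5.1, $\hat\lambda=\phi+O_P(\sqrt{\phi/n})$.*

PROOF. Let $\mathrm{kl}(a,p)=J(a,a)-J(a,p)$. Define the deviance by replacing $J$ with $\mathrm{kl}$ in (2.1) and dividing by $|I_\kappa|$. The MBL estimator minimizes it.

We claim that the deviance at the true parameters has bounded expectation. Since $\mathrm{kl}(a,p)\le(a-p)^2/\{p(1-p)\}$, we have $\mathbb E\,m\,\mathrm{kl}(X/m,p)\le1$ for $X\sim\mathrm{Bin}(m,p)$. Extend the sum over $I_\kappa$ to all $n$ observations. This binomial bound covers the terms for the proportions, and every term whose threshold comes from another group.

For a threshold from the group itself, the count is $1+X$, where $X\sim\mathrm{Bin}(m-1,U)$ given a uniform variable $U$. By convexity,
$$m\,\mathrm{kl}\Big(\frac{1+X}m,U\Big)\le\log\frac1U+(m-1)\,\mathrm{kl}\Big(\frac X{m-1},U\Big),$$
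which has expectation at most 2. This proves the claim.

The fitted deviance is therefore $O_P(1)$. As $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$, we obtain $\hat\chi_{at}=O_P(1/n)$ and
$$(1-\hat\chi_{nt})^{1/2}=\breve\phi^{1/2}+O_P(n^{-1/2})=\phi^{1/2}+O_P(n^{-1/2}).$$
Substitute these into $\hat\lambda=(1-\hat\chi_{nt}-\hat\chi_{at})/(1-\hat\chi_{at})$ and use $n\phi\to\infty$. □

**D.2. An optimality condition.** Write $a_b=\overline F_{00}(Y_{(b)})$ and $c_b=\overline F_{10}(Y_{(b)})$. Let $x_b$ and $y_b$ be the fitted complier and never-taker CDFs at $Y_{(b)}$, and put $m_b=\hat\lambda x_b+(1-\hat\lambda)y_b$. The pair $(x,y)$ maximizes
$$\sum_{b\in I_\kappa}\{n_{00}J(a_b,m_b)+n_{10}J(c_b,y_b)\}$$
over nondecreasing sequences in $[0,1]$. The next lemma eliminates $y$.

LEMMA D.2. *Suppose that $0<\hat\lambda<1$, that $n_{00},n_{10}>0$, and that $c_{b_0}>0$ and $x_{b_0}<\xi<1$ for some $b_0\in I_\kappa$. Put $m_b^*=\hat\lambda\xi+(1-\hat\lambda)c_b$ and $e_b=a_b-m_b^*$. If $j$ is the last index with $x_j<\xi$, then*

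$$2(n_{00}\wedge n_{10})\sum_{b=b_0}^j(e_b)_+\ \le\ n_{00}\sum_{b=b_0}^j\frac{(-e_b)_+}{m_b^*(1-m_b^*)}.\tag{D.1}$$

PROOF. The maximum is finite, so $y_b>0$ if $c_b>0$, and $y_b<1$ if $c_b<1$. For $b\le j$ with $y_b>0$, we have $0<m_b<1$. For these $b$, define
$$s_b=n_{00}J'(a_b,m_b),\qquad r_b=n_{10}J'(c_b,y_b),$$
where $J'(a,p)=(a-p)/\{p(1-p)\}$ and $J'(1,1)=1$. The function $J'$ increases in $a$ and decreases in $p$. Raising $x_{b_0},\dots,x_j$ by a small common amount is feasible, so $\sum_{b=b_0}^js_b\le0$.

Fix $b\in[b_0,j]$, and let $i$ be the first index with $y_i=y_b$. Lowering $y_i$ is feasible, so $(1-\hat\lambda)s_i+r_i\ge0$. Both $r$ and $s$ are nondecreasing on $[i,b]$. For $r$, this holds because $y$ is constant there. For $s$, let $i\le k<b$. If $x_k=x_{k+1}$, then $m_k=m_{k+1}$ and $s_k\le s_{k+1}$. Otherwise $x_k$ can be raised and $x_{k+1}$ can be lowered, so $s_k\le0\le s_{k+1}$. Consequently,
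$$(1-\hat\lambda)s_b+r_b\ge0 .$$

If $y_b\le c_b$, then $m_b\le m_b^*$, so $s_b\ge n_{00}e_b/\{m_b^*(1-m_b^*)\}$.

If $y_b>c_b$, the last display gives $s_b\ge4n_{10}(y_b-c_b)>0$. Then also $s_b\ge4n_{00}(a_b-m_b)$. Since $e_b\le(a_b-m_b)+(y_b-c_b)$, we get $s_b\ge2(n_{00}\wedge n_{10})(e_b)_+$.

In both cases,
$$s_b\ge2(n_{00}\wedge n_{10})(e_b)_+-\frac{n_{00}(-e_b)_+}{m_b^*(1-m_b^*)}.$$
Summing over $b$ gives (D.1). □

**D.3. Completing the proof.** We use two classical facts about the uniform empirical CDF $U_m$ (Shorack and Wellner, 1986, Chapters 10 and 11).

(i) The process $\sqrt m\{U_m(p)-p\}/(1-p)^{1/4}$ converges weakly, in the uniform norm, to $B(p)/(1-p)^{1/4}$, where $B$ is a Brownian bridge.

(ii) If $m\phi\to\infty$, then $\sup_p|U_m(p)-p|/(1-p+\phi)\to0$ in probability.

By passing to subsequences, we may treat the cases $F(t_0)\le1/2$ and $F(t_0)>1/2$ separately. Consider the first. Put
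$$\xi=F(t_0)+\Big(\frac14\wedge\frac1{\Lambda\phi\sqrt n}\Big)\le\frac34,\qquad v(t)=1-F_{nt}(t)+\phi .$$
Note that $1-F_{00}\le v$. For a constant $A$, let $E_A$ be the event that, for all $t$,

$$\big|\sqrt{n_{00}}(\overline F_{00}-F_{00})-AF_{00}(1-F_{00})\big|\le v^{1/4},\qquad \sqrt{n_{10}}\,|\overline F_{10}-F_{nt}|\le v^{1/4}.$$

The function $Ap(1-p)$ lies in the Cameron–Martin space of $B$. By (i) and the independence of the arms, $\liminf\mathbb P(E_A)>0$ for every fixed $A$.

Let $b_0$ be the last index with $Y_{(b_0)}\le t_0$, and let $b_1=\lfloor0.7n\rfloor$. For $b\ge b_0$ in $I_\kappa$, put $t_b=Y_{(b)}\vee t_0$ and $v_b=v(t_b)$. Then $a_b=\overline F_{00}(t_b)$ and $c_b=\overline F_{10}(t_b)$. The following statements hold with probability tending to one.

- We have $n_{00}\wedge n_{10}\ge\pi n/2$. Also $\sqrt n|\hat\lambda-\phi|\le1/\Lambda$, by Lemma D.1 and $\Lambda\sqrt\phi\to0$.
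- The pooled empirical CDF is uniformly close to $F_{00}$. Hence $[b_0,b_1]\subset I_\kappa$, $b_1-b_0\ge n/6$, and $1/2\le F_{00}(t_b)\le3/4$ for $b\le b_1$.
- We have $m_b^*\ge2/5$ and $1-m_b^*\ge v_b/5$, by (ii), $\xi\le3/4$ and $\hat\lambda/\phi\to1$.
- We have $1-b/n\le3v_b$, by (ii) and $n_{11}/n\le3\phi/2$. Hence $v_b\ge(1-b/n+\phi)/4$.

The last statement and comparison with integrals give

$$\frac1n\sum_{b\ge b_0}v_b^{-3/4}\le K,\qquad \frac1n\sum_{b\ge b_0}v_b^{-1}\le K\Lambda .\tag{D.2}$$

With all functions evaluated at $t_b$, we have the identity
$$e_b=(\overline F_{00}-F_{00})-(1-\phi)(\overline F_{10}-F_{nt})+\phi(F-\xi)+(\hat\lambda-\phi)(c_b-\xi).$$
Suppose that $E_A$ and the listed statements hold. Since $F(t_b)\ge F(t_0)$,

$$\sqrt n\,e_b\ge AF_{00}(t_b)\{1-F_{00}(t_b)\}-Kv_b^{1/4}-2/\Lambda ,\tag{D.3}$$

where $K$ does not depend on $A$. For large $A$, this gives $\sqrt n\,e_b\ge A/8$ on $[b_0,b_1]$.

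Assume that $x_{b_0}<\xi$, and let $j$ be as in Lemma D.2. If $j\le b_1$, the left side of (D.1) is positive and the right side is zero, a contradiction. If $j>b_1$, the left side is at least $A\pi n^{3/2}/48$. By (D.2) and (D.3), the right side is at most
$$K\sqrt n\sum_{b\ge b_0}\big(v_b^{-3/4}+\Lambda^{-1}v_b^{-1}\big)\le Kn^{3/2}.$$
This is again a contradiction once $A$ is a large enough constant. Hence $\hat F(t_0)=x_{b_0}\ge\xi$ with probability at least $\mathbb P(E_A)-o(1)$.

If $F(t_0)>1/2$, use $J(1-a,1-p)=J(a,p)$. Apply the same argument to $1-a_b$, $1-c_b$, $1-x_b$ and $1-y_b$, with indices running downward from $b_0$, with $t_b=Y_{(b)}$, and with $v=F_{nt}+\phi$. □

## APPENDIX E: PROOF OF PROPOSITION 6.1

(a) Here $M$ is the standard normal law $\Phi$, and $\rho(y)=\mathbb P(V>z\mid Y(0)=y)$ is increasing. So $P\in\mathcal P_1$. By Lemma A.1, restricting (3.1) to the sets $(xz,\infty)$, $x\in[-\infty,\infty]$, changes $\varepsilon_n$ by at most a factor 2.

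We have $z^2\sim2\beta\log n$ and $\mathbb P(V\le z+1\mid V>z)\to1$. For fixed $x$, normal tail bounds therefore give
$$F(xz)=n^{-\beta(\varrho-x)_+^2/(1-\varrho^2)+o(1)},\qquad \sqrt{\frac{M(xz,\infty)}{n\phi^2}}=n^{-(1/2-\beta+\beta x_+^2/2)+o(1)}.$$
The two functions in (6.1) cross at a point $x_*$, where both equal $\gamma$. The first quantity in the display increases in $x$ and the second decreases. So the infimum of their sum lies between their minimum at $x_*$ and their sum at $x_*$. Thus $\varepsilon_n=n^{-\gamma+o(1)}$.

The same holds for $\omega_n$, since $\varepsilon_n\le\omega_n\le2\varepsilon_n$. It holds for $\overline\varepsilon_n$ by Theorem 4.1 and the bound $\overline\varepsilon_n\ge\varepsilon_n$, which follows from $g(p)\ge\sqrt p$. Finally, $\gamma>1/2-\beta$ if and only if $x_*>0$, and $\gamma>0$ if and only if $x_*<\varrho$. Comparing the two functions at $x=0$ and at $x=\varrho$ gives the stated conditions.

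(b) If $\beta>1/2$, then $\Lambda\phi\sqrt n\to0$. Inconsistency follows from (5.1) and Theorem 5.1.

Here $t_0=0$ and $F(0)\to0$. So Theorem 5.1 gives $\hat F(0)\ge F(0)+1/4$ with probability bounded away from zero. On that event, monotonicity of $\hat F$ yields
$$\int(\hat F-F)^2dF\ge\int_0^{1/4}(1/4-p)^2dp=1/192 .$$

For the plug-in estimator, (5.1) and $1-F_{nt}\le(1-\Phi)/(1-\phi)$ give
$$\int(\breve F-F)^2dF=O_P\Big(\frac1{n\phi^2}\int(1-\Phi)\,dF+\frac1{n\phi}\Big).$$
Let $Y'$ be an independent standard normal variable. Given $V$, the difference $Y(0)-Y'$ is normal with mean $\varrho V$ and variance $2-\varrho^2$. Hence
$$\int(1-\Phi)\,dF=\mathbb P(Y'>Y(0)\mid V>z)\le1-\Phi\Big(\frac{\varrho z}{\sqrt{2-\varrho^2}}\Big)=n^{-\beta\varrho^2/(2-\varrho^2)+o(1)}.$$
The loss therefore tends to zero when $\beta\{2-\varrho^2/(2-\varrho^2)\}<1$, which is the stated condition. □
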